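# Optimal Approximation Factors for Uncapacitated Budget Allocation with Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well an advertising budget can be allocated when customers respond through thresholds and each channel may be bought any number of times at unit cost. Suppose that the responses come from a fixed finite family of monotone functions that saturate. We assume neither concavity nor submodularity. Unless P = NP, the infimum of the polynomial-time approximation factors is exactly a ratio defined by compound Poisson distributions. For thresholds at most $k$, it equals the harmonic number $H_k$ up to an additive $o(1)$. For unrestricted thresholds and budget $B$, we give a greedy $(1+o(1))\ln B$-approximation algorithm, and we rule out $(1-\varepsilon)\ln B$ unless NP has quasi-polynomial-time algorithms. Under that assumption, this settles the approximability, in terms of $B$, of the uncapacitated target-side influence model. We also obtain a logarithmic factor for arbitrary channel costs in pseudo-polynomial time.

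## 1. Introduction

An advertisement often has to be seen several times before it has any effect. An advertiser must therefore decide both where to spend and how strongly to concentrate the spending. A thinly spread budget reaches many customers, but it may convince none of them.

Alon et al. (2012) formalized budget allocation on a bipartite graph of channels and customers. Their *source-side model* has a submodular objective, and its optimal approximation factor[^1] is $e/(e-1)$. Their *target-side model* lets each customer respond to the number of exposures through an arbitrary monotone curve. For channels without capacities, they gave an $O(\log B)$-approximation algorithm, where $B$ is the budget.

Miyauchi et al. (2015) placed these problems in a general *threshold influence model*, motivated by advertisers who have observed their customers' thresholds. Their guarantee under a budget constraint, however, needs submodular influence and uniformly random thresholds. This leaves open what can be guaranteed when the thresholds are known. We answer this question for uncapacitated channels of unit cost.

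[^1]: An algorithm has factor $\alpha\ge1$ if it always obtains at least a $1/\alpha$ fraction of the optimum.

### 1.1. Our Contribution

Channels are uncapacitated throughout, and they have unit cost except in the last result.

1. For every fixed finite family $\Phi$ of saturating monotone responses, possibly involving several media, we define a *compound Poisson ratio* $\rho(\Phi)\in[1,\infty]$. Every constant factor above it is achievable in polynomial time, and every constant factor below it is NP-hard (Theorem 1).

2. For thresholds at most $k$, the ratio is $H_k+O(1/\ln k)$. For $k=2$, it is $1.914\ldots$ (Theorem 2).

3. For unrestricted thresholds, the optimal factor is $(1+o(1))\ln B$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ (Theorems 3 and 5). In the upper bound, $B$ can be replaced by the largest threshold or the largest customer degree.

4. For thresholds with arbitrary channel costs, a logarithmic factor is achievable in pseudo-polynomial time without exceeding the budget (Theorem 4).

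We first explain the exact ratio. Our algorithm buys *bundles*, each consisting of several units of one channel, and places them at random according to a linear program. The number of exposures of a customer is then essentially compound Poisson. For a concave response, bundles of size one are best. In general several sizes have to be mixed, and the theorem says that no efficient algorithm can guarantee more than the best mixture.

The lower bounds face an obstacle that the concave case does not. Standard reductions for coverage use Jensen's inequality to show that concentrating the budget on part of the instance does not help. With thresholds, it does help. We therefore let each channel represent a long tuple of vertices of a label cover instance, so that money spent on many tuples is spread evenly over the instance. Money spent on very few tuples is rarely seen by a customer.

### 1.2. Related Work

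Feige (1998) proved that $e/(e-1)$ is optimal for maximum coverage. Following Barman et al. (2020) and Dudycz et al. (2020), Barman et al. (2021) determined the optimal factor for every concave sublinear response in terms of its *Poisson concavity ratio*. This is the closest precedent for Theorem 1. Their problem selects each set at most once and permits unbounded responses. Ours allows repeated purchases and drops concavity. The two factors agree on saturating concave responses (Example 3). Soma et al. (2014) treat general submodular budget allocation.

For uncapacitated thresholds, we know of no earlier improvement on $O(\log B)$ and no earlier superconstant lower bound. The polynomial hardness result of Alon et al. (2012) uses capacities. With capacity one, threshold two already captures the densest $k$-subgraph problem (Miyauchi et al., 2015).

We borrow several techniques. Our colorings generalize the partition systems of Feige (1998) and Barman et al. (2021). Replacing vertices by tuples goes back to Feige and Kilian (1994), and choosing the tuples with an extractor is the fortification idea of Moshkovitz (2014); see also Bhangale et al. (2015). We prove directly the properties that we need. Superimposing many scales to obtain logarithmic hardness appears in Demaine et al. (2008). Our greedy algorithm applies the budgeted coverage method of Khuller et al. (1999) to bundles.

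### 1.3. Preliminaries

Let $[n]=\{1,\dots,n\}$ and $H_k=\sum_{i=1}^k1/i$. For a nonnegative vector $x$, write $x(A)=\sum_{s\in A}x_s$, and let $|x|$ be the sum of all its entries. The vector $y\wedge k$ has entries $\min\{y_j,k\}$. A Poisson variable of mean $z$ is denoted by $\mathrm{Poi}(z)$.

A *label cover instance* consists of a biregular bipartite graph $(U,V;\mathcal E)$ with $|U|\ge2$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by a labeling. We use two known results.

**Fact 1** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). *Given a 3SAT formula of size $n$ and $\eta\in(0,1/2]$, one can construct in time $n^{O(\log(1/\eta))}$ a label cover instance with alphabets of size $\eta^{-O(1)}$. Its value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.*

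**Fact 2** (Guruswami et al., 2009). *For integers $N\ge4\kappa\ge4$ and $\eta\in(0,1)$, there is a map $\mathrm{Ext}:\{0,1\}^N\times[D]\to\{0,1\}^{2\kappa}$, with $D$ and the evaluation time polynomial in $N/\eta$, that has the following property. If $p$ takes no value with probability above $2^{-4\kappa}$, and $r\in[D]$ is uniform and independent of $p$, then $\mathrm{Ext}(p,r)$ is within total variation distance $\eta$ of uniform.*

## 2. Problem Definition

### 2.1. Uncapacitated Budget Allocation

Fix positive integers $d$ and $k$. A *response* is a nonzero monotone function $\varphi:\mathbb Z_+^d\to[0,1]\cap\mathbb Q$ with $\varphi(0)=0$ that *saturates* at $k$, meaning $\varphi(y)=\varphi(y\wedge k)$. Let $\Phi$ be a nonempty finite family of responses.

An instance of *$\Phi$-allocation* has a bipartite graph $G=(S,T;E)$ of sources (channels) and targets (customers), and a positive integer budget $B$. Each edge carries a *medium* $j\in[d]$. We write $\Gamma(t)$ for the set of neighbors of $t$, and $\Gamma_j(t)$ for those joined to $t$ by medium $j$. Each target has a weight $w_t\ge0$ and a response $\varphi_t\in\Phi$. An allocation $x\in\mathbb Z_+^S$ gives $t$ the *load* $\ell_t(x)=(x(\Gamma_j(t)))_{j\in[d]}$. The task is to maximize
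$$f_G(x)=\sum_{t\in T}w_t\,\varphi_t(\ell_t(x))\quad\text{subject to }|x|\le B .$$
Capacities of at least $k$ would not change the optimum.

**Example 1** (Maximum thresholds coverage). Let $d=1$, and let $\varphi_t(y)$ be the indicator of $y\ge\theta_t$ for a positive integer $\theta_t$. A target whose load reaches its threshold is *influenced*. We denote the family of thresholds $1,\dots,k$ by $\Phi_k$. Every response with $d=1$ is a nonnegative combination of these. Hence algorithms for thresholds also apply to the target-side model.

**Example 2** (Independent trials with a threshold). Suppose that an exposure through medium $j$ succeeds with probability $p_j\in(0,1)$, and let $\theta\in(0,1)$. The indicator of $1-\prod_j(1-p_j)^{y_j}\ge\theta$ is a response for large enough $k$. This is a version of Example 4 of Miyauchi et al. (2015) in which the probabilities are attached to edges.

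### 2.2. The Compound Poisson Ratio

A *schedule* is a probability vector $\nu=(\nu_1,\dots,\nu_k)$. We regard $\nu_M$ as the share of the budget spent on bundles of size $M$. For $y\in\mathbb R_+^d$, define the random vector $Z(y,\nu)$ by
$$Z_j(y,\nu)=\sum_{M=1}^kM\cdot\mathrm{Poi}(y_j\nu_M/M),$$
where all the Poisson variables are independent. It has mean $y$ and is stochastically increasing in $y$.

A *market* $\mathcal M$ is a finite list of triples $(w_i,\varphi_i,Y_i)$, where $w_i\ge0$, $\varphi_i\in\Phi$, and $Y_i$ is a random vector in $\{0,\dots,k\}^d$. Put
$$\mathrm{ideal}(\mathcal M)=\sum_iw_i\,\mathbb E\varphi_i(Y_i),\qquad
\mathrm{rand}(\mathcal M)=\max_\nu\sum_iw_i\,\mathbb E\varphi_i\big(Z(\mathbb EY_i,\nu)\big).$$
The second quantity is positive whenever the first is. The *compound Poisson ratio* of $\Phi$ is
$$\rho(\Phi)=\sup_{\mathcal M:\ \mathrm{ideal}(\mathcal M)>0}\ \frac{\mathrm{ideal}(\mathcal M)}{\mathrm{rand}(\mathcal M)} .$$

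**Theorem 1.** *Let $\Phi$ be a fixed finite family of responses.*

*(i) If $\rho(\Phi)<\infty$, then for every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(\rho(\Phi)+\varepsilon)$-approximation algorithm for $\Phi$-allocation.*

*(ii) For every constant $1\le\rho'<\rho(\Phi)$, it is NP-hard to approximate $\Phi$-allocation within $\rho'$, even with unit weights.*

**Example 3** (Concave response). Let $d=1$, and let $\varphi$ be concave, extended piecewise linearly. The variable $\mathrm{Poi}(z)$ is distributed as the average of $M$ independent copies of $M\cdot\mathrm{Poi}(z/M)$. By Jensen's inequality, the best schedule has $\nu_1=1$. Hence
$$\rho(\{\varphi\})=\sup_{0<y\le k}\frac{\varphi(y)}{\mathbb E\varphi(\mathrm{Poi}(y))},$$
which is the reciprocal of the Poisson concavity ratio. In particular, $\rho(\Phi_1)=e/(e-1)$.

The theorem also shows when a constant factor is possible. Call a medium *idle* for $\varphi$ if $\varphi$ vanishes on all loads that use only this medium.

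**Corollary 1.** *If $\mathrm P\ne\mathrm{NP}$, then $\Phi$-allocation has a polynomial-time constant-factor approximation if and only if every $\varphi\in\Phi$ vanishes on all loads supported on its idle media.*

*Proof.* Suppose that $\varphi(y)>0$ for some $y\in\{0,\dots,k\}^d$ supported on idle media. Let $Y=y$ with probability $\beta$, and $Y=0$ otherwise. Then $\mathbb E\varphi(Y)=\beta\varphi(y)$. In contrast, $\varphi(Z(\beta y,\nu))>0$ requires two bundles, which has probability $O(\beta^2)$. Thus $\rho(\Phi)=\infty$.

Conversely, assume the condition, and let $z$ be the sum of $\mathbb EY_j$ over the non-idle media. Then $\mathbb E\varphi(Y)\le\min\{1,z\}$. The schedule with $\nu_k=1$ yields at least $1-e^{-z/k}\ge\min\{1,z\}/(k+1)$ times the least positive value of $\varphi$. Thus $\rho(\Phi)<\infty$. ∎

## 3. Fixed Families of Responses

### 3.1. Approximation by Rounding to Bundles

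Consider the following linear program. Its variables are $x\in\mathbb R_+^S$ and, for each target $t$, the probabilities defining a random vector $Y_t\in\{0,\dots,k\}^d$:
$$\text{max. }\sum_tw_t\,\mathbb E\varphi_t(Y_t)\qquad\text{s.t. }|x|=B,\quad\mathbb EY_t\le\ell_t(x)\ \ (\forall t\in T).\tag{LP}$$
Let $\Lambda$ be its optimal value.

**Lemma 1.** *Every $X\in\mathbb Z_+^S$ satisfies $f_G(X)\le\Lambda\max\{1,|X|/B\}$.*

*Proof.* Let $a=1/\max\{1,|X|/B\}$, and choose $x\ge aX$ with $|x|=B$. Let $Y_t=\ell_t(X)\wedge k$ with probability $a$, and $Y_t=0$ otherwise. This solution is feasible and has value $af_G(X)$. ∎

Fix an optimal solution $(x,(Y_t))$. For $n\in\mathbb Z_+^k$, take $n_M$ bundles of each size $M$, and place each bundle independently on source $s$ with probability $x_s/B$. Let $g(n)$ be the expected value of $f_G$ on the resulting allocation.

> **Algorithm 1** BundleRounding
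>
> 1. Solve (LP).
> 2. Find $n$ that maximizes $g(n)$ subject to $\sum_MMn_M\le B$.
> 3. Place the bundles one by one, each time maximizing the conditional expectation of $f_G$.

*Proof of Theorem 1(i).* Write $\rho=\rho(\Phi)$, and fix a small $\delta>0$. If $B\ge k|S|$, it is optimal to give $k$ units to every source. If $B$ is bounded by a constant, we use exhaustive search. We may thus assume $k\rho/\delta^3\le B<k|S|$.

There are at most $(B+1)^k$ candidates for $n$. All the expectations can be computed exactly, target by target, by dynamic programming over the $(k+1)^d$ truncated loads. Hence Algorithm 1 runs in polynomial time, and it obtains at least $g(n)$ for the chosen $n$.

Form a market from the targets, replacing each $Y_t$ by $0$ with probability $\delta$. Its ideal value is $(1-\delta)\Lambda$. By the definition of $\rho$ and monotonicity, some schedule $\nu$ satisfies
$$\sum_tw_t\,\mathbb E\varphi_t\big(Z((1-\delta)\ell_t(x),\nu)\big)\ge(1-\delta)\Lambda/\rho .$$
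Let $N_M=\mathrm{Poi}((1-\delta)B\nu_M/M)$ be independent. By Poisson splitting, the left side equals $\mathbb Eg(N)$.

The cost $C=\sum_MMN_M$ has mean $(1-\delta)B$ and variance at most $kB$. Put $u=(C-\mathbb EC)/(\delta B)$. If $C>B$, then $u>1$ and $C/B=1-\delta+\delta u\le u^2$. Lemma 1 therefore gives
$$\mathbb E\big[g(N)\mathbf 1_{C>B}\big]\le\Lambda\,\mathbb Eu^2\le\frac{k\Lambda}{\delta^2B}\le\frac{\delta\Lambda}{\rho}.$$
So some $n$ within the budget has $g(n)\ge(1-2\delta)\Lambda/\rho$. By Lemma 1, the optimum is at most $\Lambda$. ∎

### 3.2. Matching Hardness

Our two reductions use the same kind of sources. Take a label cover instance and a finite set $P$ of *panels*, where each panel $p$ has an associated tuple $(p_1,\dots,p_D)\in U^D$. Set
$$S=P\times\Sigma_U^D,\qquad B=|P| .$$
A *slot* is a triple $\sigma=(p,r,e)$, where $r\in[D]$ and $e$ is an edge at $p_r$. It *belongs to* the endpoint of $e$ in $V$. A source $(p,a)$ of the same panel *answers* $\pi_e(a_r)$ at $\sigma$. By regularity, the panel of a uniformly random slot is uniform in $P$.

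Given an allocation $x$, let $\omega(p)=\sum_ax_{(p,a)}$ be the *mass* of $p$. Let $\xi_\sigma(b)$ be the number of units on the sources that answer $b$ at $\sigma$. Then $\sum_b\xi_\sigma(b)=\omega(p)$, and the average mass is at most $1$ when $x$ is feasible.

If a labeling satisfies all edges, the *intended allocation* puts one unit in each panel, on the source given by the labeling. At every slot of $v$, this source answers the label of $v$.

*Proof of Theorem 1(ii).* Choose a market $\mathcal M$ with $\mathrm{ideal}(\mathcal M)>\rho'\,\mathrm{rand}(\mathcal M)$. By continuity and scaling, we may assume that its data are rational and that $\sum_iw_i=1$. Write $y_i=\mathbb EY_i$, so that $|y_i|\le dk$. Choose a small constant $\delta\le1/(2dk)$ with $1/\delta$ an integer, and set
$$R=\delta^{-3},\qquad D=R^{2/\delta},\qquad\eta=\delta/D^4 .$$
Apply Fact 1 with this $\eta$, and let $P=U^D$.

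**Targets.** We create one target for each outcome of the following experiment. Its weight is the probability of the outcome.

1. Choose $q\in[1/\delta]$ uniformly, and put $h=R^{2q}$.
2. Choose $v\in V$ uniformly, and then independent uniform slots $\sigma_1,\dots,\sigma_h$ of $v$.
3. Choose $i$ with probability $w_i$. The target has response $\varphi_i$.
4. Independently for each $b\in\Sigma_V$, draw $Y$ from the law of $Y_i$. Then choose a uniformly random coloring $z_b:[h]\to\{0,\dots,d\}$ that uses each color $j\ge1$ exactly $Y_j$ times.

If two of the slots have the same panel, the target is isolated. Otherwise, a source answering $b$ at $\sigma_l$ is joined to the target by medium $z_b(l)$, where color $0$ means no edge. In this case the load in medium $j$ is
$$L_j=\sum_{l,b}\xi_{\sigma_l}(b)\,\mathbf 1[z_b(l)=j].\tag{1}$$
Since $D$ and the alphabets are constant, the instance has polynomial size. The weights have a polynomially bounded common denominator, so duplicating targets gives an equivalent instance with unit weights.

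**Completeness.** Given $v$, a slot has any fixed panel with probability at most $|U|^{1-D}$. Hence a target is isolated with probability at most $D^22^{1-D}\le\delta$. Under the intended allocation, $L$ counts the colors of $z_b$, where $b$ is the label of $v$. Given $i$, it thus has the law of $Y_i$. The value of this allocation is at least $\mathrm{ideal}(\mathcal M)-\delta$.

**Soundness.** Suppose that the label cover value is at most $\eta$, and let $x$ be feasible. Define $L$ by (1) for all outcomes, so that $f_G(x)\le\mathbb E\varphi_i(L)$. We bound this expectation in four steps.

*Step 1: removing large masses.* Given $q$, call a panel *light* if its mass is at most $K=h/R$, *heavy* if its mass exceeds $hR$, and *intermediate* otherwise. By Markov's inequality, some slot has a heavy panel with probability at most $1/R\le\delta$.

We have $\Pr[z_b(l)\ne0]\le dk/h$. Given $q$, the expected contribution of the intermediate panels to $|L|$ is therefore at most
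$$dk\cdot\mathbb E_p\big[\omega(p)\,\mathbf 1[R^{2q-1}<\omega(p)\le R^{2q+1}]\big].$$
These ranges are disjoint for different $q$, so the average over $q$ is at most $dk\delta$. Thus deleting all units outside the light panels changes $L$ with probability at most $(1+dk)\delta$. From now on we fix $q$ and assume $\omega\le K$.

*Step 2: the mass is evenly spread.* We have $\mathrm{Var}\,\omega\le K\,\mathbb E\omega\le K$. Let $\omega_r(u)=\mathbb E[\omega(p)\mid p_r=u]$. The coordinates of $p$ are independent, so the functions $\omega_r(p_r)-\mathbb E\omega$ are projections of $\omega-\mathbb E\omega$ onto mutually orthogonal subspaces. Hence $\sum_r\mathrm{Var}\,\omega_r\le K$.

The expected mass at a slot of $v$ is the average of $\omega_r(u)$ over $r\in[D]$ and the edges $(u,v)$. By Jensen's inequality, its variance over $v$ is at most $K/D$. Consequently, the average mass at $\sigma_1,\dots,\sigma_h$ has mean at most $1$ and variance at most $K/h+K/D\le2/R$. By Chebyshev's inequality,
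$$\sum_{l,b}\xi_{\sigma_l}(b)\le(1+\delta)h\tag{2}$$
except with probability $2/(R\delta^2)=2\delta$.

*Step 3: different slots give different answers.* Say that $\sigma$ and $\sigma'$ *agree* if $\xi_\sigma(b)$ and $\xi_{\sigma'}(b)$ are both positive for some $b$. Consider the following labeling, chosen independently at each vertex.

- For $u\in U$, choose a uniform $r$, a uniform $p$ with $p_r=u$, and a uniform $a$ with $x_{(p,a)}>0$. Label $u$ by $a_r$.
- For $v\in V$, choose a uniform slot $\sigma'$ of $v$. Label $v$ by a uniform $b$ with $\xi_{\sigma'}(b)>0$.

If no choice exists, use any label. For a uniform edge $e=(u,v)$, the slots $(p,r,e)$ and $\sigma'$ are, given $v$, independent uniform slots of $v$. If they agree, then $e$ is satisfied with probability at least $K^{-2}$. So they agree with probability at most $K^2\eta$. It follows that some two of $\sigma_1,\dots,\sigma_h$ agree with probability at most $h^2K^2\eta\le\delta$.

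*Step 4: the load is compound Poisson.* Fix slots that satisfy (2) and of which no two agree. Regard each pair $(l,b)$ with $\xi_{\sigma_l}(b)>0$ as a bundle of size $\min\{\xi_{\sigma_l}(b),k\}$. The truncation does not affect $\varphi_i(L)$.

Different bundles have different $b$. Given $i$, they are therefore colored independently, each receiving color $j\ge1$ with probability $y_{ij}/h$. The variables $\mathrm{Bernoulli}(z)$ and $\mathrm{Poi}(z)$ can be coupled to differ with probability at most $z^2$. Hence we may replace the color indicators of each bundle by independent variables $\mathrm{Poi}(y_{ij}/h)$, with total error at most $2h(dk/h)^2\le\delta$.

Let $n_M$ be the number of bundles of size $M$, and put $\nu'_M=Mn_M/h$. The load is now given by the formula for $Z(y_i,\nu')$. By (2), we have $|\nu'|\le1+\delta$, so there is a schedule $\nu$ with $\nu'\le(1+\delta)\nu$. The load is stochastically dominated by $Z(y_i,\nu)$ plus an independent copy of $Z(\delta y_i,\nu)$, and the latter is nonzero with probability at most $dk\delta$. The schedule $\nu$ does not depend on $i$. Averaging over $i$, the conditional expectation of $\varphi_i(L)$ is at most $\mathrm{rand}(\mathcal M)+(1+dk)\delta$.

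Adding the errors gives $f_G(x)\le\mathrm{rand}(\mathcal M)+(5+2dk)\delta$. For small $\delta$, the gap between the two cases exceeds $\rho'$. ∎

### 3.3. Thresholds at Most $k$

**Theorem 2.** *We have $\rho(\Phi_k)\ge H_k$ for every $k$, and $\rho(\Phi_k)=H_k+O(1/\ln k)$ as $k\to\infty$. Moreover, $\rho(\Phi_2)=1/\zeta=1.914\ldots$, where $\zeta$ solves $\zeta=1-e^{\zeta/2-1}$.*

*Proof.* For the lower bound, give threshold $\theta$ weight $1/\theta$. Let $Y_\theta=\theta$ with probability $\beta$, and $Y_\theta=0$ otherwise. The ideal value is $\beta H_k$. The event $Z(\beta\theta,\nu)\ge\theta$ needs one bundle of size at least $\theta$, or at least two bundles. Every schedule therefore earns at most
$$\sum_{\theta=1}^k\frac1\theta\Big(\beta\theta\sum_{M\ge\theta}\frac{\nu_M}{M}+\beta^2k^2\Big)=\beta+\beta^2k^2H_k .$$
Now let $\beta\to0$.

For the upper bound, note that $\Pr[Y\ge\theta]=\beta$ implies $\mathbb EY\ge\beta\theta$. Hence $\rho(\Phi_k)\le1/\alpha$ whenever a single schedule satisfies
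$$\Pr[Z(\beta\theta,\nu)\ge\theta]\ge\alpha\beta\qquad(\forall\theta\in[k],\ \forall\beta\in[0,1]).\tag{3}$$
Put $\tau_M=\lambda/M+2\lambda^2/M^2$ for $M\in[k]$ and $\tau_{k+1}=0$, where $\lambda>0$ is chosen so that $\sum_M\tau_M=1$. Then $H_k\le1/\lambda\le H_k+4\lambda$. The numbers $\nu_M=M(\tau_M-\tau_{M+1})$ form a schedule. Under it, the expected number of bundles of size at least $M$ in $Z(y,\nu)$ is $y\tau_M$.

Take $y=\beta\theta$ and $a=\beta\lambda$. The expected number of bundles of size at least $\theta$ is $a_1=a(1+2\lambda/\theta)$. For sizes in $[\lceil\theta/2\rceil,\theta)$, it is at least $a_2=a(\theta-1)/(\theta+1)$. One bundle of the first kind suffices, as do two of the second. The probability in (3) is thus at least
$$1-e^{-a_1-a_2}(1+a_2)=a_1-\tfrac12a_1^2+\tfrac12a_2^2+O(a^3)\ge a\,(1-O(\lambda^2)).$$
Here we used $a_1^2=a^2+O(a^2\lambda)$, $a_2^2\ge a^2(1-4/\theta)$, and $a\le\lambda$. For large $k$, this gives $\rho(\Phi_k)\le1/\lambda+O(\lambda)=H_k+O(1/H_k)$.

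Finally, let $k=2$ and $\nu=(1-z,z)$. The two probabilities in (3) are
$$u_1(\beta)=1-e^{-\beta(1-z/2)},\qquad u_2(\beta)=1-e^{-\beta(2-z)}\big(1+2\beta(1-z)\big).$$
Take $z=\zeta=0.5223\ldots$. Concavity gives $u_1(\beta)\ge\zeta\beta$. The function $u_2$ is first convex and then concave, with $u_2(0)=0$, $u_2'(0)=\zeta$, and $u_2(1)>0.55$. Hence $u_2(\beta)\ge\zeta\beta$ as well, and $\rho(\Phi_2)\le1/\zeta$.

For the converse, give weight $w$ to threshold $1$ with $Y\equiv1$. Give weight $(1-w)/\beta$ to threshold $2$ with $Y_2$ as above. The ideal value is $1$. As $\beta\to0$, the value of the schedule tends uniformly in $z$ to the concave function $w(1-e^{z/2-1})+(1-w)z$. Choose $w\in(0,1)$ so that its derivative vanishes at $\zeta$. Its maximum is then $\zeta$. ∎

## 4. Unrestricted Thresholds

We now consider Example 1 with the thresholds as part of the input. Let $\gamma=\max_t|\Gamma(t)|$, $\theta_{\max}=\max_t\theta_t$, and
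$$m=\max\{3,\min\{\gamma,\theta_{\max}\}\}.$$
With unit costs we discard the targets with $\theta_t>B$, so that $m\le\max\{3,B\}$.

### 4.1. Greedy Approximation

We describe the algorithm for general costs $c_s>0$, under the constraint $c(x)=\sum_sc_sx_s\le B$. A bundle $(s,M)$ costs $c_sM$. It *wins* a target $t$ if $s\in\Gamma(t)$ and $\theta_t\le M$. Given a parameter $L\le B$, we call the bundle *allowed* if $M$ is one of the thresholds and $c_sM\le L$.

> **Algorithm 2** BundleGreedy($L$)
>
> 1. While the total cost is at most $B$ and some allowed bundle wins additional weight, add the allowed bundle with the largest additional weight per cost.
> 2. If the total cost is at most $B$, return all the chosen bundles. Otherwise, return the better of the last bundle alone and all the earlier ones together.

**Lemma 2.** *Let $T'\subseteq T$ have total weight $W$. Suppose that there are nonincreasing functions $g_s:(0,\infty)\to\mathbb R_+$, with $g_s(\theta)=0$ for $\theta>L/c_s$, such that*
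$$\sum_{s\in\Gamma(t)}g_s(\theta_t)\ge1\quad(\forall t\in T'),\qquad\sum_sc_s\int_0^\infty g_s\le AB .$$
*Then Algorithm 2 obtains at least $W/(2A+2)$. If $L<B$, it also obtains at least $W/\big(1+A/(1-L/B)\big)$.*

*Proof.* At any point of the algorithm, let $T''$ be the set of targets in $T'$ not yet won. Let $\lambda$ be the largest additional weight per cost of an allowed bundle, or $0$ if there is none.

Fix $s$ and $z>0$, and consider the neighbors $t\in T''$ of $s$ with $g_s(\theta_t)>z$. If there are any, let $M$ be their largest threshold. The bundle $(s,M)$ is allowed and wins them all, so their weight is at most $\lambda c_sM$. Also, $M$ is at most the length of the interval $\{\theta:g_s(\theta)>z\}$. Integrating over $z$ and summing over $s$, we find that $T''$ has weight at most $\lambda AB$.

Consequently, after spending $b$, the algorithm has won at least
$$(1-e^{-b/(AB)})\,W\ge\frac{W}{1+AB/b}.$$
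If it stops within the budget, then $\lambda=0$, and it has won at least $W$. Otherwise, all the bundles together cost more than $B$, and all but the last cost more than $B-L$. The two bounds follow. ∎

We also use the following observation. Let $x$ be integral and $0<\varepsilon<1$.

(∗) *The neighbors $s$ of $t$ with $x_s<\varepsilon\theta_t/m$ carry at most $\varepsilon\theta_t$ units in total.*

This is clear if $\gamma\le m$. If $\theta_{\max}\le m$, these neighbors have $x_s=0$.

**Theorem 3.** *Uncapacitated maximum thresholds coverage with unit costs has a deterministic polynomial-time $(\ln m+O(\ln\ln m))$-approximation algorithm.*

*Proof.* Let $\varepsilon=1/\lceil2+\ln m\rceil$. Run Algorithm 2 with $L=\varepsilon B$ and with $L=B$, and return the better result. Let $x$ be an optimal allocation. Among the targets it influences, let $W_1$ be the weight of those with $\theta_t\le\varepsilon B$, and let $W_2$ be the weight of the rest.

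For the first group, use
$$g_s(\theta)=\frac{\min\{1,x_s/\theta\}}{1-\varepsilon}\cdot\mathbf 1\big[\theta\le\min\{mx_s/\varepsilon,\ \varepsilon B\}\big].$$
By (∗), Lemma 2 applies to the first run with $A=(1+\ln(m/\varepsilon))/(1-\varepsilon)$. For the second group, use $g_s(\theta)=\mathbf 1[\theta\le B]\cdot x_s/\max\{\theta,\varepsilon B\}$. Then Lemma 2 applies to the second run with $A=1+\ln(1/\varepsilon)$. Hence the ratio of $W_1+W_2$ to the value returned is at most
$$1+\frac{1+\ln(m/\varepsilon)}{(1-\varepsilon)^2}+4+2\ln\frac1\varepsilon=\ln m+O(\ln\ln m).\qquad∎$$

### 4.2. Arbitrary Costs

With unequal costs, a target may get nearly all its load from sources on which a winning bundle is unaffordable. We handle this by first guessing a purchase on two sources.

**Theorem 4.** *Uncapacitated maximum thresholds coverage with arbitrary positive costs has an $O(\log m)$-approximation algorithm whose running time is polynomial in the input size and $\theta_{\max}$.*

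*Proof.* Say that an integral $x$ *serves* $t$ if $c(x)\le B$ and the neighbors $s$ of $t$ with $c_s\theta_t\le B$ carry at least $\theta_t/100$ units. Apply (∗) and Lemma 2 with
$$g_s(\theta)=200\min\{1,x_s/\theta\}\cdot\mathbf 1\big[\theta\le\min\{200mx_s,\ B/c_s\}\big].$$
This shows that BundleGreedy($B$) obtains an $\Omega(1/\log m)$ fraction of the weight served by any $x$.

Our algorithm tries every affordable $x^0$ that is supported on at most two sources and has entries at most $\theta_{\max}$. It subtracts the loads of $x^0$ from the thresholds and its cost from the budget. It then runs the greedy algorithm on the remaining targets, and keeps the best result overall.

Call $t$ *good* for $(x^0,x)$ if $x^0$ influences $t$, or if $x$ serves $t$ in the residual instance. Truncating $x^0$ at $\theta_{\max}$ preserves goodness, and so does increasing the budget. We may therefore ignore the bound on the entries, and assume that an optimal allocation $x^*\neq0$ costs exactly $B$. We construct at most five random pairs such that each target $t$ influenced by $x^*$ is good for one of them with probability at least $1/5$. The theorem then follows by averaging.

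The first pair is $(0,x^*)$. If $t$ is not good for it, then the units of $x^*$ in $\Gamma(t)$ cost at least $0.99B$.

Lay out the units of $x^*$ along $[0,B]$ in order of increasing price, each on an interval as long as its price. Pick a uniform point of $[0,B/10]$. Let $s_0$ and $c_0$ be the source and price of the unit there. With probability at least $0.9$, we have $s_0\in\Gamma(t)$, which we assume below.

Call an earlier unit *near* if its price is at least $3c_0/4$, and *far* otherwise. Let $x$ consist of the far units, and put $C=c(x)$ and $j=\lceil4C/c_0\rceil$. Let $n$ be the number of near units. The *saving* of a near unit is $c_0$ minus its price, and $\Delta$ denotes the total saving.

Spend the cost of the picked unit and all later units on as many units of $s_0$ as possible, say $n_0$. This does not decrease the number of units. Also, $n_0\ge0.45B/c_0\ge n+4C/c_0$, and hence $n_0\ge n+j$. We now eliminate the near units in two ways, neither of which increases the cost.

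(a) Replace them by $n-\lceil\Delta/c_0\rceil$ further units of $s_0$. If at least $\Delta/c_0$ near units lie outside $\Gamma(t)$, the load of $t$ does not decrease.

(b) If $\Delta>0$, choose a near unit with probability proportional to its saving. Let $s_1$ be its source and $\Delta_1$ its saving. If $\Delta_1\ge\Delta/(2n)$, replace the near units and the $n_0$ units of $s_0$ by $n_1=\lceil\Delta/\Delta_1\rceil\le2n$ units of $s_1$ and $n_0+n-n_1$ units of $s_0$.

Suppose that fewer than $\Delta/c_0$ near units lie outside $\Gamma(t)$. Their total saving is less than $\Delta/4$. The units with saving below $\Delta/(2n)$ have total saving less than $\Delta/2$. So with probability at least $1/4$, construction (b) applies and $s_1\in\Gamma(t)$, in which case the load of $t$ does not decrease.

With probability at least $0.9/4>1/5$, one of the two constructions thus yields an allocation $x^0$ such that $x^0+x$ is feasible and influences $t$. Moreover, $x^0$ has at least $j$ units on $s_0$. Let $\theta'\le x(\Gamma(t))$ be the residual threshold of $t$ after buying $x^0$. If $\theta'\le C/c_0$, then $t$ is good for $(x^0,x)$, because the residual budget is at least $C$.

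Otherwise $j\le4\theta'$. Remove $j$ units of $s_0$ from $x^0$. The residual threshold becomes $\theta'+j\le5\theta'$, and the residual budget is at least $C+jc_0$. At least $\theta'/2$ far units in $\Gamma(t)$ have price at most $2C/\theta'$. The source $s$ of each such unit satisfies
$$c_s(\theta'+j)\le2C+\tfrac34jc_0\le C+jc_0 .$$
Hence $t$ is good for the modified pair. The two constructions, each with and without this removal, give the other four pairs. ∎

### 4.3. Matching Hardness

The budget in Section 3.2 is far larger than the thresholds. To obtain a bound in terms of $B$, we need thresholds as large as $B^{1-\varepsilon}$. We achieve this by choosing the panels with an extractor and the slots pairwise independently.

**Theorem 5.** *Let $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$, no polynomial-time algorithm approximates uncapacitated maximum thresholds coverage within $(1-\varepsilon)\ln B$ for all sufficiently large $B$. This holds even with unit costs and unit weights.*

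*Proof.* Fix a small constant $\delta\le1/8$ with $1/\delta$ an integer. Given a formula of size $n$, put $\kappa=\lceil\log_2^2n\rceil$, and apply Fact 1 with $\eta=\kappa^{-2}$. For large $n$, each of $|U|$, $|V|$, and $|\Sigma_V|$ is at most $2^\kappa$. Set
$$P=\{0,1\}^{\kappa/\delta},\qquad B=|P|,\qquad K=2^{-4\kappa}B,\qquad k=2^{-6\kappa}B .$$
Identify $U$ with the residues modulo $|U|$. Let $p_r=\mathrm{Ext}(p,r)\bmod|U|$, using Fact 2 with error $\eta/2$. The reduction modulo $|U|$ adds an error of at most $2^{-\kappa}\le\eta/2$. Thus $D=\mathrm{polylog}\,n$, and the following holds.

(∗∗) *If $p$ takes no value with probability above $K/B$, and $r$ is uniform and independent of $p$, then $p_r$ is within total variation distance $\eta$ of uniform on $U$.*

We use the sources and slots of Section 3.2. Let $\mu(v)$ be the fraction of all slots that belong to $v$, and ignore the vertices with $\mu(v)=0$.

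**Targets.** Let $q$ be the least prime exceeding $1/\delta$ times the number of slots, so that $q>k$. For each $v$, fix a map $\psi_v$ from $\mathbb F_q$ to the slots of $v$ whose fiber sizes differ by at most one. Draw $v$ from $\mu$ and $\alpha,\beta$ uniformly from $\mathbb F_q$, and put
$$\sigma_l=\psi_v(\alpha+\beta l)\qquad(l\in[k]).$$
Given $v$, these slots are pairwise independent and identically distributed. Each takes any value with at most $1+\delta$ times the uniform probability.

For each outcome $(v,\alpha,\beta)$, each $h\in[k]$, and each $b\in\Sigma_V$, create a target. Its neighbors are the sources that answer $b$ at one of $\sigma_1,\dots,\sigma_h$. Its threshold is $\lceil(1-\delta)h\rceil$. Its weight is $1/h$ times the probability of the outcome. The construction takes time $2^{\mathrm{polylog}\,n}$.

**Completeness.** A fixed panel accounts for at most a $1/(B\mu(v))$ fraction of the slots of $v$. Hence $\sigma_l$ and $\sigma_{l'}$, for $l\ne l'$, share a panel with probability at most $2|V|/B$. By Markov's inequality, the probability that more than $\delta h$ pairs among $\sigma_1,\dots,\sigma_h$ share a panel is at most $k|V|/(\delta B)=o(1)$.

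Outside this event, there are at least $(1-\delta)h$ distinct panels. The intended allocation then influences the target whose $b$ is the label of $v$. Its value is therefore at least $(1-o(1))H_k$.

**Soundness.** Suppose that the label cover value is at most $\eta$, and let $x$ be feasible. At most a $1/K$ fraction of the panels have mass above $K$. Deleting their units lowers the objective by at most
$$\sum_{h=1}^k\frac1h\cdot|\Sigma_V|\cdot\frac{2h}{K}=\frac{2k|\Sigma_V|}{K}=o(1).$$
We then add single units to empty panels until $|x|=B$. Now $\omega/B$ is a distribution to which (∗∗) applies.

Let $\tau_v(b)$ be the average of $\xi_\sigma(b)$ over the slots of $v$. Then $\mathbb E_{v\sim\mu}\sum_b\tau_v(b)=1$. We claim that
$$\mathbb E_{v\sim\mu}\sum_b\min\{1,\tau_v(b)^2\}\le5\eta.\tag{4}$$

To prove this, draw a source $(p,a)$ with probability $x_{(p,a)}/B$, and draw $r$ uniformly. Let $Q(u,c)$ be the law of $(p_r,a_r)$, with marginal $Q(u)$. Let $Q_0$ be the law of $p_r$ for a uniform panel. Writing $\deg$ for the common degree of the vertices in $U$, we have
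$$\mu(v)=\frac1{\deg}\sum_{e=(u,v)}Q_0(u),\qquad
\mu(v)\,\tau_v(b)=\frac1{\deg}\sum_{e=(u,v)}\ \sum_{c:\,\pi_e(c)=b}Q(u,c).\tag{5}$$
Scale each $Q(u,\cdot)$ down to a measure $Q'(u,\cdot)$ of total mass $\min\{Q(u),Q_0(u),1/|U|\}$. By (∗∗), the mass removed is at most
$$\sum_u\big(Q(u)-1/|U|\big)^++\sum_u\big(1/|U|-Q_0(u)\big)^+\le2\eta .$$
Define $\tau'$ by the second formula in (5), with $Q'$ in place of $Q$. Then $\tau'\le\tau$, $\sum_b\tau'_v(b)\le1$, and $\mathbb E_{v\sim\mu}\sum_b(\tau_v(b)-\tau'_v(b))\le2\eta$.

We can therefore label the vertices independently so that $u$ receives $c$ with probability at least $|U|Q'(u,c)$, and $v$ receives $b$ with probability at least $\tau'_v(b)$. The expected fraction of satisfied edges is at least
$$\frac1{\deg}\sum_{e=(u,v)}\sum_cQ'(u,c)\,\tau'_v(\pi_e(c))=\mathbb E_{v\sim\mu}\sum_b\tau'_v(b)^2,$$
where the first sum is over all edges. This quantity is thus at most $\eta$. Since $z\mapsto\min\{1,z^2\}$ is $2$-Lipschitz, (4) follows.

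Next fix $v$ and $b$. Put $\tau=\tau_v(b)$ and $X_l=\xi_{\sigma_l}(b)$, so that $\mathbb EX_l\le(1+\delta)\tau$. If the target with parameter $h$ is influenced, then $X=X_1+\dots+X_h\ge(1-\delta)h$. In that case, either some $X_l$ is at least $(1-2\delta)h$, or
$$\sum_{l\ne l'}X_lX_{l'}\ge X\big(X-\max_lX_l\big)\ge(1-\delta)\delta h^2 .$$
By pairwise independence, the left side has expectation at most $(1+\delta)^2\tau^2h^2$. By Markov's inequality, the target is influenced with probability at most
$$h\Pr[X_1\ge(1-2\delta)h]+\frac3\delta\min\{1,\tau^2\}.$$

Multiply this by $1/h$ and sum over $h\in[k]$. The first terms are tail probabilities of the single variable $X_1/(1-2\delta)$, so their sum is at most $(1+\delta)\tau/(1-2\delta)$. Summing over $b$, averaging over $v$, and using (4), we obtain
$$f_G(x)\le\frac{1+\delta}{1-2\delta}+\frac{15\eta H_k}{\delta}=\frac{1+\delta}{1-2\delta}+o(1),$$
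because $H_k=O(\kappa)$ and $\eta=\kappa^{-2}$.

Finally, $H_k\ge\ln k=(1-6\delta)\ln B$. For small $\delta$ and large $n$, the gap between the two cases exceeds $(1-\varepsilon)\ln B$. To obtain unit weights, replace each target $t$ by $\lfloor n|T|w_t\rfloor$ copies. After rescaling, this changes the value of every allocation by at most $1/n$. An algorithm as in the statement would therefore decide 3SAT in time $2^{\mathrm{polylog}\,n}$. ∎

## 5. Conclusion

We have determined the approximability of uncapacitated, unit-cost budget allocation in two regimes. For a fixed finite family of saturating monotone responses, the optimal factor is the compound Poisson ratio unless P = NP. For unrestricted thresholds, it is $(1+o(1))\ln B$ unless NP has quasi-polynomial-time algorithms. In both regimes it suffices to buy channels in bundles of suitably mixed sizes.

Two questions remain. First, the instances in Theorem 5 have size quasi-polynomial in $B$, so the theorem does not give a lower bound logarithmic in the input size. We do not know whether such a bound follows from $\mathrm P\ne\mathrm{NP}$. Second, for arbitrary costs we have obtained a logarithmic factor, but not the optimal constant.
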